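# A short proof of the posterior limit theorem for Gibbs-type priors

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a short proof of the theorem of De Blasi, Lijoi and Prünster (2012, 2013) on the large-sample limit of the posterior under a Gibbs-type prior. Let $\mathbb X$ be a complete separable metric space, and let $\mathbf P_{\mathbb X}$ be the space of its Borel probability measures with the weak topology. The model is

$$X_i\mid\tilde p\overset{\text{i.i.d.}}{\sim}\tilde p,\qquad \tilde p\sim Q,$$

where $Q$ is a Gibbs-type prior whose prior guess $P^*=\mathbb E[\tilde p]$ is continuous, that is, has no atoms. As in Diaconis and Freedman (1986), the posterior is evaluated at data that are in fact i.i.d. from a fixed $P_0$. It is consistent if, almost surely (a.s.), its mass on every weak neighbourhood of $P_0$ tends to one.

Suppose that $P_0$ is discrete or continuous, and that the predictive probability of a new value converges a.s. to a constant $\alpha$. Theorem 1 of De Blasi et al. (2012) says that the posterior then converges a.s. to the point mass at

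$$\alpha P^*+(1-\alpha)P_0. \tag{1}$$

Their Theorem 2 gives tail conditions under which mixtures of symmetric Dirichlet distributions are consistent. The proofs appeared in De Blasi et al. (2013); see De Blasi et al. (2015) for a review.

The usual strategy is to find the limit of the posterior mean and to show that the posterior variance vanishes. James (2008) followed it for the two-parameter Poisson–Dirichlet process. Jang et al. (2010) applied it to species sampling priors, under additional conditions on the prediction rule. De Blasi et al. (2013), the closest earlier work, compute the posterior variance in terms of the Gibbs weights and estimate the resulting ratios of weights. We take from these papers both the strategy and the use of two future observations to express a second moment. Among more recent work, James (2023) describes Gibbs-type posteriors of positive index explicitly, and Linero (2026) obtains limits of the form (1) for mixtures of Dirichlet processes and continuous data.

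Our simplification is that the variance need not be computed. Up to $O(1/n)$, the posterior mean after one more observation can take only two values, according to whether that observation is old or new. These values average to the present mean. It follows that *the posterior variance is at most the next observed change in the posterior mean, plus $O(1/n)$*. Convergence of the mean therefore forces concentration. This argument needs no estimate of the Gibbs weights and no representation of the posterior, and it is the same for every index and every $P_0$.

Section 2 recalls the prediction rule. Section 3 proves both theorems, the second by summing one elementary inequality. The proofs give slightly more than the original statements: $P^*$ need not have full support, the first theorem extends to arbitrary $P_0$ with a modified limit, and the light-tail condition in the second is weakened. Section 4 contains examples. Besides standard facts on Gibbs-type priors, we use only de Finetti's theorem, the strong law of large numbers, and the metric (2) below.

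Finally, some notation. We write $p(f)=\int f\,\mathrm dp$ and $(t)_n=t(t+1)\cdots(t+n-1)$, and $D^+,D^-$ denote the positive and negative parts of a function $D$. There are continuous functions $f_1,f_2,\ldots:\mathbb X\to[0,1]$ such that

$$d(p,q)=\sum_{j\ge1}2^{-j}\,|p(f_j)-q(f_j)| \tag{2}$$

metrizes the weak topology (Parthasarathy, 1967, Chapter II, Section 6).

## 2. Gibbs-type priors

A Gibbs-type prior (Gnedin and Pitman, 2006) is specified by a continuous $P^*$, an index $\sigma<1$, and nonnegative weights $V_{n,k}$, $1\le k\le n$, with $V_{1,1}=1$ and

$$V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1}. \tag{3}$$

Let $\boldsymbol x=(x_1,\dots,x_n)$ have distinct values $x_1^*,\dots,x_k^*$ with frequencies $n_1,\dots,n_k$. Call $\boldsymbol x$ *admissible* if $V_{n,k}>0$, and in that case put $a_{n,k}=V_{n+1,k+1}/V_{n,k}\in[0,1]$. The law of the next observation given $\boldsymbol x$ is

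$$P_{\boldsymbol x}=a_{n,k}\,P^*+(1-a_{n,k})\,\frac{\sum_{i=1}^n\delta_{x_i}-\sigma\sum_{j=1}^k\delta_{x_j^*}}{n-\sigma k}. \tag{4}$$

Thus $a_{n,k}$ is the probability of a new value. By (3), the extended sample $(\boldsymbol x,y)$ is admissible for $P_{\boldsymbol x}$-almost every $y$.

Data from $P_0$ may lie in a null set of the Bayesian model, so a version of the posterior must be fixed. As in the works cited above, we use the one for which (4) holds at every admissible sample. Explicitly, start from $\boldsymbol x$ and generate $Y_1,Y_2,\ldots$ by iterating (4). Consider a pattern of ties in $(\boldsymbol x,Y_1,\dots,Y_h)$ that extends the pattern of $\boldsymbol x$ and has frequencies $n'_1,\dots,n'_{k'}$. Its probability telescopes to

$$\frac{V_{n+h,k'}\prod_{j\le k'}(1-\sigma)_{n'_j-1}}{V_{n,k}\prod_{j\le k}(1-\sigma)_{n_j-1}},$$

and given the pattern the new values are i.i.d. from $P^*$. Hence $(Y_i)$ is exchangeable, and the posterior $Q(\cdot\mid\boldsymbol x)$ is its de Finetti measure. In particular, for bounded measurable $f$,

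$$\mathbb E[\tilde p(f)\mid\boldsymbol x]=\mathbb Ef(Y_1)=\mathbb Ef(Y_2)=P_{\boldsymbol x}(f),\qquad \operatorname{Var}[\tilde p(f)\mid\boldsymbol x]=\operatorname{Cov}\big(f(Y_1),f(Y_2)\big). \tag{5}$$

When $\sigma<0$, the prior first draws the number $m$ of species from a mixing distribution $\pi$ on the positive integers. It then draws their proportions from the symmetric Dirichlet distribution with parameter $s=|\sigma|$. The weights are (Gnedin and Pitman, 2006)

$$V_{n,k}=\sum_{m\ge k}\pi(m)\,\frac{s^k\,m(m-1)\cdots(m-k+1)}{(sm)_n}. \tag{6}$$

This formula is needed only for Theorem 2.

## 3. Consistency of Gibbs-type priors

Let $X_1,X_2,\ldots$ be i.i.d. from $P_0$. Write $\boldsymbol X_n=(X_1,\dots,X_n)$, and let $k_n$ be the number of distinct values in $\boldsymbol X_n$. The assumption of De Blasi et al. (2012) is that, for a constant $\alpha\in[0,1]$, the following ratios are defined and satisfy

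$$a_{n,k_n}=\frac{V_{n+1,k_n+1}}{V_{n,k_n}}\longrightarrow\alpha\qquad P_0^\infty\text{-a.s.} \tag{A}$$

To treat all $P_0$ at once, let $T$ be the countable set of atoms of $P_0$. Let $P_c=P_0(\,\cdot\setminus T)$ be the continuous part of $P_0$, with total mass $\lambda=P_c(\mathbb X)$, and define the probability measure

$$P_0^\sigma=\frac{P_0-\sigma P_c}{1-\sigma\lambda}.$$

If $P_0$ is discrete ($P_c=0$) or continuous ($P_c=P_0$), then $P_0^\sigma=P_0$.

**Theorem 1.** *Let $Q$ be a Gibbs-type prior with index $\sigma<1$ and continuous prior guess $P^*$, and let $P_0$ satisfy* (A). *Then, $P_0^\infty$-a.s., $Q(\cdot\mid\boldsymbol X_n)$ converges weakly to the point mass at*

$$L=\alpha P^*+(1-\alpha)P_0^\sigma .$$

*In particular, $L=\alpha P^*+(1-\alpha)P_0$ whenever $P_0$ is discrete or continuous.*

The last sentence is the original theorem, whose setting is that of a discrete or continuous $P_0$. Example 1 shows that (1) can fail outside that setting. The proof rests on the following inequality, which does not involve $P_0$.

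**Lemma 1.** *Let $\boldsymbol x\in\mathbb X^n$ and $(\boldsymbol x,z)\in\mathbb X^{n+1}$ be admissible, and let $f:\mathbb X\to[0,1]$ be measurable. With $c=\max\{1-\sigma,(1-\sigma)^{-1}\}$,*

$$\operatorname{Var}[\tilde p(f)\mid\boldsymbol x]\le\big|P_{(\boldsymbol x,z)}(f)-P_{\boldsymbol x}(f)\big|+\frac{c}{n+1}.$$

*Proof.* Put $\delta=c/(n+1)$ and $D(y)=P_{(\boldsymbol x,y)}(f)-P_{\boldsymbol x}(f)$. Conditioning on $Y_1$ in (5) gives $P_{\boldsymbol x}(D)=0$ and

$$\operatorname{Var}[\tilde p(f)\mid\boldsymbol x]=P_{\boldsymbol x}(fD)\le P_{\boldsymbol x}(D^+)=P_{\boldsymbol x}(D^-). \tag{7}$$

Split $\mathbb X$ into the set of old values $\{x_1^*,\dots,x_k^*\}$ and its complement. If one of these sets leads to inadmissible samples, it is $P_{\boldsymbol x}$-null and we put $D=0$ there. Otherwise, by (4), on each set $D$ is a constant plus a multiple of $f$, the respective multipliers being

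$$\frac{1-a_{n+1,k}}{n+1-\sigma k}\qquad\text{and}\qquad\frac{(1-a_{n+1,k+1})(1-\sigma)}{n+1-\sigma(k+1)}.$$

Both denominators are at least $(n+1)\min\{1,1-\sigma\}$, so both multipliers lie in $[0,\delta]$. Hence $D$ varies by at most $\delta$ on each set.

On the set containing $z$ we therefore have $|D|\le|D(z)|+\delta$. On the other set, either $D\le\delta$ throughout or $D\ge0$ throughout. So at least one of $D^+$ and $D^-$ is bounded by $|D(z)|+\delta$ on all of $\mathbb X$, and (7) gives the claim. $\square$

*Proof of Theorem 1.* Fix a measurable $f:\mathbb X\to[0,1]$, and let $X_1^*,\dots,X_{k_n}^*$ be the distinct values in $\boldsymbol X_n$. We first verify the familiar fact that

$$\frac1n\sum_{j=1}^{k_n}f(X_j^*)\to P_c(f),\qquad\text{and in particular}\quad \frac{k_n}{n}\to\lambda,\qquad\text{a.s.} \tag{8}$$

The observations outside $T$ are a.s. distinct, so their contribution tends to $P_c(f)$ by the strong law. For finite $F\subset T$, the number of distinct values in $T$ is at most $|F|+\#\{i\le n:X_i\in T\setminus F\}$. Divided by $n$, this bound tends a.s. to $P_0(T\setminus F)$. Letting $F$ increase to $T$ along a sequence proves (8).

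Inserting (A), (8) and the strong law into (4) gives $P_{\boldsymbol X_n}(f)\to L(f)$ a.s. The increments of a convergent sequence tend to zero, so Lemma 1 with $z=X_{n+1}$ gives $\operatorname{Var}[\tilde p(f)\mid\boldsymbol X_n]\to0$ a.s.

Almost surely, both limits hold for all the functions $f_j$ in (2). By the Cauchy–Schwarz inequality and dominated convergence,

$$\mathbb E[d(\tilde p,L)\mid\boldsymbol X_n]\le\sum_{j\ge1}2^{-j}\Big(\operatorname{Var}[\tilde p(f_j)\mid\boldsymbol X_n]^{1/2}+\big|P_{\boldsymbol X_n}(f_j)-L(f_j)\big|\Big)\to0 .$$

By Markov's inequality, the posterior mass of every neighbourhood of $L$ tends to one. $\square$

For discrete or continuous $P_0$, consistency thus follows from (A) with $\alpha=0$. When $\sigma<0$, this can be checked from the tail of $\pi$.

**Theorem 2.** *Let $Q$ be a Gibbs-type prior with $\sigma<0$, continuous prior guess, and mixing distribution satisfying $\pi(m)>0$ for all $m\ge1$.*

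*(i) If $\pi(m+1)\le\pi(m)$ for all large $m$, the posterior is consistent at every discrete $P_0$.*

*(ii) If $\pi(m+1)/\pi(m)\to0$, it is also consistent at every continuous $P_0$.*

For part (ii), De Blasi et al. (2012) make the stronger assumption that $\pi(m+1)/\pi(m)\le M/m$ for some $M<\infty$ and all large $m$. Both parts follow from one bound.

**Lemma 2.** *Let $\sigma<0$ and $\pi(m)>0$ for all $m\ge 1$. Suppose that $\pi(m+1)\le r\,\pi(m)$ for some $r\in(0,1]$ and all large $m$. Then there is $C<\infty$ such that*

$$a_{n,k}\le\frac{rk+C}{n}\qquad\text{for all }1\le k\le n.$$

*Proof.* Choose $C\ge0$ with $(m+1)\pi(m+1)/\pi(m)\le rm+C$ for all $m\ge1$. Fix $n$ and $k$, let $v(m)$ be the summand in (6), and put $g(m)=s(m-k)/(sm+n)$. Then

$$V_{n,k}=\sum_{m\ge k}v(m),\qquad V_{n+1,k+1}=\sum_{m\ge k}g(m)v(m).$$

For $m\ge k$, the definition of $v$ gives

$$\frac{(m+1)\pi(m+1)}{\pi(m)}\,v(m)=(m+1-k)\,v(m+1)\prod_{i=0}^{n-1}\Big(1+\frac{s}{sm+i}\Big).$$

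The product is at least $1+ns/(s(m+1)+n)$. Therefore

$$(rm+C)\,v(m)\ge\big[m+1-k+n\,g(m+1)\big]\,v(m+1).$$

Sum over $k\le m\le N$. On the right, shift the index, drop the last term, and note that $m-k+n\,g(m)$ vanishes at $m=k$. Rearranging gives

$$n\sum_{m=k}^Ng(m)v(m)\le\sum_{m=k}^N\big[rm+C-(m-k)\big]v(m)\le(rk+C)\,V_{n,k},$$

where the last step uses $r\le1$. Now let $N\to\infty$. $\square$

*Proof of Theorem 2.* All samples are admissible by (6). In case (i), $k_n/n\to0$ a.s. by (8), so Lemma 2 with $r=1$ gives $a_{n,k_n}\to0$ a.s. In case (ii), Lemma 2 gives $\limsup_n a_{n,k_n}\le r$ for every $r\in(0,1]$. In both cases (A) holds with $\alpha=0$, and Theorem 1 applies. $\square$

## 4. Illustration

The first two examples apply Theorem 1 to a general $P_0$. The third shows what is gained in Theorem 2.

**Example 1.** The two-parameter Poisson–Dirichlet process with $0<\sigma<1$ and $\theta>-\sigma$ has $a_{n,k}=(\theta+\sigma k)/(\theta+n)$. By (8), condition (A) holds with $\alpha=\sigma\lambda$, so

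$$L=\sigma\lambda P^*+P_0-\sigma P_c .$$

This is the known limit; see Jang et al. (2010) and Franssen and van der Vaart (2021). It assigns mass $1-\lambda$ to $T$, whereas (1) assigns $(1-\sigma\lambda)(1-\lambda)$. So when $0<\lambda<1$, the measure $P_0^\sigma$ in Theorem 1 cannot be replaced by $P_0$.

**Example 2.** The model of Gnedin (2010) has $\sigma=-1$ and $\pi(m)=\gamma(1-\gamma)_{m-1}/m!$ with $0<\gamma<1$. Its probability of a new value is

$$a_{n,k}=\frac{k(k-\gamma)}{n(n+\gamma)}.$$

Hence $\alpha=\lambda^2$ and $L=\lambda^2P^*+(1-\lambda)(P_0+P_c)$. The cases $\lambda=0$ and $\lambda=1$ give the limits $P_0$ and $P^*$ found by De Blasi et al. (2012). Since $\pi$ is decreasing and $a_{n,n}\to1$, the coefficient of $k$ in Lemma 2 cannot be lowered when $r=1$.

**Example 3.** Let $\sigma<0$ and $\pi(m)\propto(m!)^{-\beta}$ with $\beta>0$. Then $\pi(m+1)/\pi(m)=(m+1)^{-\beta}\to0$, so the posterior is consistent at every discrete and every continuous $P_0$. The earlier condition $\pi(m+1)/\pi(m)\le M/m$ covers only $\beta\ge1$.

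## ABSTRACT

Consider a Gibbs-type prior with continuous prior guess $P^*$, and i.i.d. data from a discrete or continuous $P_0$. De Blasi, Lijoi and Prünster showed that if the predictive probability of a new value converges almost surely to a constant $\alpha$, then the posterior concentrates at $\alpha P^*+(1-\alpha)P_0$. We give a short proof based on one inequality: for the integral of a $[0,1]$-valued function, the posterior variance is at most the absolute value of the next increment of the posterior mean, plus $O(1/n)$. Under the same convergence assumption, the proof identifies the limit for arbitrary $P_0$. For negative index and everywhere positive mixing distribution $\pi$, a second elementary inequality gives consistency at discrete $P_0$ when $\pi$ is eventually nonincreasing, and at continuous $P_0$ when $\pi(m+1)/\pi(m)\to0$.
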